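\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{as}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A global linearization principle for forwarding stabilization of semilinear infinite-dimensional cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the forwarding feedback for cascades in Hilbert spaces in which a semilinear system, with bounded input operator and finite $L^2$-gain on bounded sets, drives a linear dissipative system. Given an invariant graph with locally Lipschitz differential, we prove that the closed loop is globally asymptotically stable if and only if one explicit linear semigroup is strongly stable. The analogous equivalence holds for exponential stability on bounded sets. If the nonlinearities are quadratic near the origin, it also holds for polynomial and logarithmic decay rates of regular solutions, and all three equivalences carry over to a small saturated feedback that uses only the solution of a linear Sylvester equation. No compactness or range condition is imposed. As an application, we find the exact closed-loop decay rate of a string driven by a semilinear heat equation.
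\end{abstract}

\section{Introduction}

Forwarding is a method for stabilizing a cascade in which the control acts on a stable system whose output drives a neutrally stable one. The feedback damps the distance to an invariant graph $z=\M(x)$ of the uncontrolled cascade. For ordinary differential equations the theory goes back to \cite{MP96,JSK96,Teel96}, where global stability is derived from conditions on the linearization at the origin. In infinite dimension there are two obstacles. Bounded trajectories need not be relatively compact, so that LaSalle's principle is not available. Moreover, a linearization that is asymptotically but not exponentially stable does not in general decide even local stability \cite{ACM}.

Most infinite-dimensional results therefore concern linear subsystems. Cascades with one finite-dimensional component are treated in \cite{Nat21,MAA21}, and also in \cite{MBA21}, which allows an input nonlinearity and assumes a compact resolvent. Davron, Lissy and Marx \cite{DLM26} recently obtained strong stability for linear cascades of two infinite-dimensional systems with unbounded control and coupling operators, and a polynomial rate for a heat--wave system. For nonlinear dynamics, contraction semigroups followed by an integrator are considered in \cite{VB23}.

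The work closest to ours is that of Vanspranghe, Brivadis and Paunonen \cite{VBP23}, from which we take the model \eqref{eq:cascade}, the invariant graph and the feedback \eqref{eq:fb}. There, the generator $S$ of the driven system is bounded and skew-adjoint, and the operator $K_0=\dd\M(0)g(0)$ is assumed to map the input space \emph{onto} the state space $Y$ of that system. This yields local exponential stability. Global asymptotic stability follows if, in addition, $\dim Y<\infty$ and the linear part of the first subsystem is exponentially stable. The surjectivity of $K_0$ requires as many inputs as driven states, and so excludes even one harmonic oscillator with a scalar control.

We replace these sufficient conditions by necessary and sufficient ones. The space $Y$ is any Hilbert space, $S$ is any generator of contractions, and the coupling may act through the boundary. We keep the invariant graph of \cite{VBP23} and a consequence of its input-to-state stability hypothesis (Assumptions~\ref{as:gain} and~\ref{as:graph}). With $\Lambda=S-K_0K_0^*$, the results are as follows.
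\begin{itemize}
\item The closed loop is globally asymptotically stable if and only if $e^{t\Lambda}$ is strongly stable (Theorem~\ref{th:GAS}).
\item It is exponentially stable on bounded sets if and only if $e^{t\Lambda}$ is exponentially stable. This is the case as soon as \emph{any} controls, with $L^2$-norm linearly bounded by the initial state, achieve local exponential stability (Theorem~\ref{th:exp}).
\item If the nonlinearities are quadratic near the origin (Assumption~\ref{as:quad}), regular solutions obey the same uniform polynomial or logarithmic decay estimates as $e^{t\Lambda}$. There is no loss in the exponent and no smallness condition on the data (Theorem~\ref{th:rate}).
\item For such nonlinearities, all of this remains true for a feedback of arbitrarily small amplitude in which $\M$ is replaced by the solution of a linear Sylvester equation (Theorem~\ref{th:sat}). This addresses the difficulty, raised at the end of \cite{VBP23}, that $\M$ can rarely be computed.
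\end{itemize}

The proofs rest on a comparison with $e^{t\Lambda}$ whose constants do not depend on the length of the time interval. It uses the infinite-time admissibility of $K_0$ for $S-K_0K_0^*$ \cite{OC98}, which Curtain and Zwart \cite{CZ16} used to dispense with compactness for linear collocated systems under nonlinear damping. Comparing the dissipation of two evolutions is an idea we take from Haraux \cite{Har89}. The additional difficulty here is that the closed loop is not assumed to be a contraction semigroup, so that regularity must be propagated by a separate argument. In contrast with the transfer of polynomial rates to semilinear wave equations in \cite{JL19}, the linear rate need not be integrable.

\paragraph*{Organization of the paper}
The three equivalences are proved in Section~\ref{sec:stab}. Section~\ref{sec:syl} constructs the invariant graph for unbounded skew-adjoint $S$ and gives a spectral test. The saturated feedback is studied in Section~\ref{sec:sat} and the example in Section~\ref{sec:ex}. Appendix~\ref{sec:holder} shows that Lipschitz continuity of the input operator cannot be weakened to H\"older continuity.

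\paragraph*{Notation}
Hilbert spaces are real, and are complexified in spectral arguments. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for their norms and scalar products, $\|\cdot\|$ for the norm in the space $\Lin(E_1,E_2)$ of bounded operators, and $\|\cdot\|_q$ for $L^q$-norms in time. Domains carry the graph norm. \emph{Locally Lipschitz} means Lipschitz on each bounded set. The letters $c$ and $c_R$ denote positive constants that may change from line to line. They never depend on time or on the particular solution, and $c_R$ may depend on a bound $R$ on the data.

\section{Stability of the forwarding closed loop}\label{sec:stab}

Let $X$, $Y$ and $U$ be Hilbert spaces. We consider
\begin{subequations}\label{eq:cascade}
\begin{align}
\dot x&=Ax+f(x)+g(x)u,\label{eq:x}\\
\dot z&=Sz+Cx+h(x),\label{eq:z}
\end{align}
\end{subequations}
with the following standing hypotheses:
\begin{itemize}
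\item $A$ generates a strongly continuous semigroup on $X$;
\item $S$ generates a strongly continuous semigroup of contractions on $Y$;
\item $f:X\to X$, $g:X\to\Lin(U,X)$ and $h:X\to Y$ are locally Lipschitz, $f(0)=0$ and $h(0)=0$;
\item $C\in\Lin(\D(A),Y_{-1})$, where $Y_{-1}$ is the dual of $\D(S^*)$ with pivot space $Y$.
\end{itemize}
Recall that $S$ extends to an element of $\Lin(Y,Y_{-1})$, and that $y\in Y$ lies in $\D(S)$ exactly when $Sy\in Y$. For $u\in L^2_{\rm loc}$, a \emph{solution} is a continuous $X\times Y$-valued function $[x,z]$ such that $x$ is a mild solution of \eqref{eq:x} and
\begin{equation}\label{eq:zint}
z(t)=z(0)+S\int_0^tz\,\dd s+C\int_0^tx\,\dd s+\int_0^th(x)\,\dd s\quad\text{in }Y_{-1}.
\end{equation}
This is meaningful because $\int_0^tx\,\dd s\in\D(A)$. In the setting of \cite{VBP23} it is the usual notion of mild solution \cite[Section 3.1]{ABHN}.

\begin{as}[$L^2$-gain on bounded sets]\label{as:gain}
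For every $R>0$ there is $c_R$ such that, for all $\tau>0$, every mild solution of \eqref{eq:x} on $[0,\tau]$ with $|x(0)|\leq R$, $u$ continuous and $\|u\|_2\leq R$ satisfies
\[
|x(\tau)|^2+\int_0^\tau|x|^2\,\dd t\leq c_R\Big(|x(0)|^2+\int_0^\tau|u|^2\,\dd t\Big).
\]
\end{as}

This follows from \cite[Assumption 1]{VBP23}. That assumption provides functionals comparable to $|x|^2$ such that $\dot V\leq\beta|u|^2$ everywhere and $\dot V_{\mathcal B}\leq-\alpha_{\mathcal B}V_{\mathcal B}+\beta_{\mathcal B}|u|^2$ in any given ball $\mathcal B$. The first inequality confines $x$ to a ball determined by $R$, and it remains to integrate the second.

\begin{as}[Invariant graph]\label{as:graph}
There is $\M\in\mathcal C^1(X,Y)$ such that $\M(0)=0$, the Fr\'echet differential $\dd\M$ is locally Lipschitz, and
\begin{equation}\label{eq:graph}
\dd\M(x)[Ax+f(x)]+r(x)=S\M(x)+Cx+h(x),\qquad x\in\D(A),
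\end{equation}
holds with $r=0$.
\end{as}

We keep the defect $r$ in the formulas because it will be nonzero in Section~\ref{sec:sat}. Set
\[
\eta\triangleq z-\M(x),\quad \xi\triangleq[x,\eta],\quad K(x)\triangleq\dd\M(x)g(x),\quad K_0\triangleq K(0),\quad\Lambda\triangleq S-K_0K_0^*.
\]
The operator $\Lambda$ has domain $\D(S)$ and generates contractions. The map $[x,z]\mapsto\xi$ and its inverse are locally Lipschitz and fix the origin, so stability may be studied in either set of coordinates. The forwarding feedback of \cite{VBP23} is
\begin{equation}\label{eq:fb}
u=K(x)^*\eta.
\end{equation}

\begin{lem}[Change of variables]\label{lem:change}
Let $\M\in\mathcal C^1(X,Y)$ and a continuous map $r:X\to Y$ satisfy \eqref{eq:graph}, and let $x$ be a mild solution of \eqref{eq:x}. Then $[x,z]$ solves \eqref{eq:cascade} if and only if $\eta$ is a mild solution of
\begin{equation}\label{eq:eta}
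\dot\eta=S\eta-K(x)u+r(x).
\end{equation}
\end{lem}

\begin{proof}
On a compact interval, approximate $\varphi=f(x)+g(x)u$ in $L^1$ by $\mathcal C^1$ functions $\varphi_n$, and $x(0)$ by elements of $\D(A)$. The corresponding classical solutions of $\dot x_n=Ax_n+\varphi_n$ converge uniformly to $x$. Since $A\int_0^tx_n=x_n(t)-x_n(0)-\int_0^t\varphi_n$, their integrals converge in $\D(A)$. By \eqref{eq:graph},
\[
\frac{\dd}{\dd t}\M(x_n)=S\M(x_n)+Cx_n+h(x_n)-r(x_n)+\dd\M(x_n)[\varphi_n-f(x_n)].
\]
Integrating and passing to the limit in $Y_{-1}$, we see that \eqref{eq:zint} is equivalent to
\[
\eta(t)=\eta(0)+S\int_0^t\eta\,\dd s+\int_0^t[r(x)-K(x)u]\,\dd s.
\]
This identity forces $\int_0^t\eta\,\dd s\in\D(S)$ and characterizes the mild solution of \eqref{eq:eta}.
\end{proof}

\begin{rem}
The same approximation extends Lyapunov inequalities, in integrated form, to mild solutions. In particular, suppose that $\Psi\in\mathcal C^1(Y,\R)$ and that $\nabla\Psi(y)$ is always a nonnegative multiple of $y$. As $S$ is dissipative, mild solutions of $\dot y=Sy+\varphi$ satisfy
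\begin{equation}\label{eq:diss}
\Psi(y(t))\leq\Psi(y(0))+\int_0^t\langle\nabla\Psi(y),\varphi\rangle\,\dd s.
\end{equation}
\end{rem}

We measure dissipation by the seminorm $p(\xi)\triangleq|x|+|K_0^*\eta|$.

\begin{theo}[Well-posedness]\label{th:wp}
Under Assumptions~\ref{as:gain} and~\ref{as:graph}, the closed loop \eqref{eq:cascade}, \eqref{eq:fb} has a unique global solution for every initial state. If $|\xi(0)|\leq R$, then
\begin{equation}\label{eq:energy}
\sup_{t\geq0}|\xi(t)|^2+\int_0^\infty p(\xi)^2\,\dd t\leq c_R|\xi(0)|^2.
\end{equation}
In particular, the origin is Lyapunov stable.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:change}, the closed loop reads $\dot\xi=\A\xi+F(\xi)$, where $\A=\operatorname{diag}(A,S)$, $F$ is locally Lipschitz and $F(0)=0$. It has a unique maximal mild solution, which is global if it is bounded \cite[Theorem 6.1.4]{Pazy}. By \eqref{eq:diss},
\[
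|\eta(t)|^2+2\int_0^t|u|^2\,\dd s\leq|\eta(0)|^2.
\]
Assumption~\ref{as:gain} then bounds $|x(t)|^2+\int_0^t|x|^2\,\dd s$ by $c_R|\xi(0)|^2$. Finally, $|K_0^*\eta|\leq|u|+c_R|x|$, because $K$ is locally Lipschitz and $\xi$ is bounded.
\end{proof}

We now write the closed loop as a perturbation of $\Lambda$. Equation \eqref{eq:eta} is the same as
\begin{equation}\label{eq:split}
\dot\eta=\Lambda\eta+K_0v+w,\qquad v\triangleq K_0^*\eta-u,\qquad w\triangleq[K_0-K(x)]u+r(x).
\end{equation}
Under \eqref{eq:fb} we have $v=[K_0-K(x)]^*\eta$. Hence, for $|\xi|\leq R$,
\begin{equation}\label{eq:N1}
|v|\leq c_R|\xi|\,p(\xi),\qquad|u|\leq c_R\,p(\xi),\qquad|w|\leq c_R\,p(\xi)^2.
\end{equation}
Moreover, if $\Delta$ denotes the difference between values at two states $\xi,\xi'$ near the origin, then
\begin{equation}\label{eq:N2}
|\Delta v|\leq c\big(p(\xi)|\Delta\eta|+|\xi'||\Delta x|\big),\qquad
|\Delta w|\leq c\big(p(\xi)+p(\xi')\big)\big(|\Delta x|+|\Delta u|\big).
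\end{equation}
In the rest of this section, all that we use about the feedback is that it is locally Lipschitz and satisfies \eqref{eq:energy}, \eqref{eq:N1} and \eqref{eq:N2}.

By these estimates, $w$ is integrable in time. The term $v$ is only square integrable, but it enters through $K_0$. The following known inequality (see \cite{OC98,CZ16}) handles both.

\begin{lem}\label{lem:lin}
On any interval $[0,\tau]$, mild solutions of $\dot y=\Lambda y+K_0v+w$ satisfy
\[
\max\{\|y\|_\infty,\|K_0^*y\|_2\}\leq|y(0)|+\|v\|_2+2\|w\|_1.
\]
\end{lem}

\begin{proof}
Call $m$ the left-hand side. By \eqref{eq:diss} and $2\langle v,K_0^*y\rangle\leq|v|^2+|K_0^*y|^2$,
\[
|y(t)|^2+\int_0^t|K_0^*y|^2\,\dd s\leq|y(0)|^2+\|v\|_2^2+2m\|w\|_1,\qquad t\leq\tau.
\]
Thus $m^2$ is bounded by the right-hand side. Solving this quadratic inequality gives the claim.
\end{proof}

\begin{lem}[Comparison]\label{lem:comp}
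Let $\xi$ be a closed-loop solution with $|\xi(0)|\leq R$, and put $J(t)\triangleq\int_t^\infty p(\xi)^2\,\dd s$. For all $s\geq0$ and $\tau\geq1$,
\begin{align}
J(s)+\sup_{t\geq s}|\xi(t)|^2&\leq c_R|\xi(s)|^2,\label{eq:tail}\\
\sup_{t\geq0}|\eta(t)-e^{t\Lambda}\eta(0)|&\leq c_R|\xi(0)|^2,\label{eq:tangent}\\
|\xi(s+\tau)|^2&\leq2|e^{\tau\Lambda}\eta(s)|^2+c_R\big(J(s)-J(s+\tau)\big).\label{eq:key}
\end{align}
\end{lem}

\begin{proof}
The trajectory stays in a ball determined by $R$, so \eqref{eq:tail} is \eqref{eq:energy} applied from time $s$. Let $t\geq s$ and $D=J(s)-J(t)$, so that $D\leq c_R|\xi(0)|^2$. Lemma~\ref{lem:lin} on $[s,t]$ and \eqref{eq:N1} give
\begin{equation}\label{eq:dev}
|\eta(t)-e^{(t-s)\Lambda}\eta(s)|\leq c_R\big(|\xi(0)|\sqrt D+D\big)\leq c_R|\xi(0)|\sqrt D.
\end{equation}
Taking $s=0$ proves \eqref{eq:tangent}. Now let $t=s+\tau$. For each $\sigma\in[t-1,t]$, Duhamel's formula and \eqref{eq:N1} yield
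\[
|x(t)|\leq c|x(\sigma)|+c_R\int_{t-1}^tp(\xi(t'))\,\dd t'.
\]
Averaging over $\sigma$ gives $|x(t)|\leq c_R\sqrt D$. Together with \eqref{eq:dev}, this proves \eqref{eq:key}.
\end{proof}

\begin{theo}[Exponential stability]\label{th:exp}
Under Assumptions~\ref{as:gain} and~\ref{as:graph}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The semigroup $e^{t\Lambda}$ is exponentially stable.
\item There is $\mu>0$ such that, for every $R>0$, closed-loop solutions with $|[x_0,z_0]|\leq R$ satisfy
\[
|[x(t),z(t)]|\leq c_Re^{-\mu t}|[x_0,z_0]|,\qquad t\geq0.
\]
\item The origin is locally exponentially stable for the closed loop.
\item There are $c,\mu>0$ such that, for each sufficiently small $z_0$, some control $u\in L^2(0,\infty;U)$ with $\|u\|_2\leq c|z_0|$ produces a global solution of \eqref{eq:cascade} from $[0,z_0]$ with $|[x(t),z(t)]|\leq ce^{-\mu t}|z_0|$.
\end{enumerate}
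If $S$ is skew-adjoint, they hold if and only if $(S,K_0)$ is exactly controllable in some finite time.
\end{theo}

\begin{proof}
(i)$\Rightarrow$(ii). Let $|\xi(0)|\leq R$, $\tau\geq1$ and $N\geq1$. For some integer $0\leq n<N$ we have $J(n\tau)-J((n+1)\tau)\leq J(0)/N$. By \eqref{eq:key} with $s=n\tau$, followed by \eqref{eq:tail},
\[
\sup_{t\geq N\tau}|\xi(t)|^2\leq c_R\big(\|e^{\tau\Lambda}\|^2+N^{-1}\big)|\xi(0)|^2.
\]
Choosing $\tau$ and $N$ large, we find a time $t_R$ after which $|\xi(t)|\leq|\xi(0)|/2$. Iteration gives $|\xi(t)|\leq c_R2^{-t/t_R}|\xi(0)|$. In particular, the solution is in the unit ball after a time that depends only on $R$. From then on the estimate with $R=1$ applies, so $\mu=(\log2)/t_1$ works for all $R$.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate, since $|u|\leq c|\xi|$ near the origin.

(iv)$\Rightarrow$(i). Let $y,q\in Y$ be unit vectors and take $z_0=\eps y$ with $\eps$ small. The solution in (iv) satisfies \eqref{eq:split} with $\|v\|_2\leq c\eps$, $\|w\|_1\leq c\eps^2$ and $|\eta(\tau)|\leq c\eps e^{-\mu\tau}$. Take the scalar product of Duhamel's formula with $q$, divide by $\eps$ and let $\eps\to0$. This gives
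\[
|\langle y,e^{\tau\Lambda^*}q\rangle|\leq ce^{-\mu\tau}+c\Big(\int_0^\tau|K_0^*e^{t\Lambda^*}q|^2\,\dd t\Big)^{1/2}.
\]
Since $S^*$ is dissipative, the integral is at most $1-|e^{\tau\Lambda^*}q|^2$. Taking the supremum over $y$, we obtain
\[
|e^{\tau\Lambda^*}q|\leq ce^{-\mu\tau}+c\big(1-|e^{\tau\Lambda^*}q|^2\big)^{1/2}.
\]
If $\|e^{\tau\Lambda}\|=1$, a maximizing sequence of vectors $q$ yields $1\leq ce^{-\mu\tau}$. Hence $\|e^{\tau\Lambda}\|<1$ for large $\tau$.

Finally, for skew-adjoint $S$ and bounded $K_0$, the equivalence of (i) with exact controllability is classical \cite{Har89,Liu97}.
\end{proof}

\begin{rem}
If $K_0$ is onto, then $\langle\Lambda y,y\rangle\leq-\lambda|y|^2$ for some $\lambda>0$, so (i) holds. Thus (ii) contains Theorems 2 and 3 of \cite{VBP23}, and shows that neither of the two extra hypotheses of the latter is needed.
\end{rem}

\begin{theo}[Global asymptotic stability]\label{th:GAS}
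Under Assumptions~\ref{as:gain} and~\ref{as:graph}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $y\in Y$, $e^{t\Lambda}y\to0$ as $t\to\infty$.
\item The origin is globally asymptotically stable for the closed loop.
\item All closed-loop solutions starting in some neighborhood of the origin converge to it.
\end{enumerate}
\end{theo}

\begin{proof}
Assume (i). Letting $\tau\to\infty$ in \eqref{eq:key} gives $\limsup_{t\to\infty}|\xi(t)|^2\leq c_RJ(s)$ for every $s$, and $J(s)\to0$ as $s\to\infty$. With the Lyapunov stability from Theorem~\ref{th:wp}, this proves (ii), which implies (iii). Assume (iii), and apply \eqref{eq:tangent} to the initial state $[0,\eps y]$. For all small $\eps>0$ we get $\limsup_{t\to\infty}|e^{t\Lambda}y|\leq c\eps|y|^2$, which proves (i).
\end{proof}

If $S$ is skew-adjoint, $\dim Y=\infty$ and $\dim U<\infty$, then $(S,K_0)$ is never exactly controllable, and one looks for slower rates for regular data. For this we add a hypothesis at the origin.

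\begin{as}[Quadratic nonlinearities]\label{as:quad}
For $x,x'$ in a neighborhood of $0$,
\[
|f(x)-f(x')|+|h(x)-h(x')|\leq c(|x|+|x'|)|x-x'|.
\]
\end{as}

This holds whenever $f$ and $h$ have Lipschitz differentials near $0$, once $\dd f(0)$ and $\dd h(0)$ have been moved into $A$ and $C$. Assumptions~\ref{as:gain} and~\ref{as:quad} imply that, for some $m_A,\alpha>0$,
\begin{equation}\label{eq:expA}
\|e^{tA}\|\leq m_Ae^{-2\alpha t},\qquad t\geq0.
\end{equation}
Indeed, let $x_\eps$ be the uncontrolled solution starting from $\eps x_0$. Then $f(x_\eps)=O(\eps^2)$ uniformly in time, so $x_\eps(t)/\eps\to e^{tA}x_0$. By Assumption~\ref{as:gain} and Fatou's lemma, $t\mapsto e^{tA}x_0$ is square integrable, and Datko's theorem \cite[Theorem 4.4.1]{Pazy} gives \eqref{eq:expA}.

The space of regular data is
\[
\Z\triangleq\{[x,z]\in\D(A)\times Y:Sz+Cx\in Y\},\qquad|[x,z]|_\Z\triangleq|x|+|Ax|+|z|+|Sz+Cx|.
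\]
It equals $\D(A)\times\D(S)$ if $C$ takes values in $Y$. A \emph{rate} is a nonincreasing function $\rho:[0,\infty)\to(0,\infty)$ that tends to $0$ and satisfies $\rho(t)\leq\kappa\rho(2t)$ for some constant $\kappa$. Examples are $(1+t)^{-\gamma}$ and $(\log(2+t))^{-\gamma}$, for any $\gamma>0$.

\begin{theo}[Decay rates]\label{th:rate}
Under Assumptions~\ref{as:gain}, \ref{as:graph} and~\ref{as:quad}, the following are equivalent for every rate $\rho$.
\begin{enumerate}[label=(\roman*)]
\item $|e^{t\Lambda}y|\leq c\rho(t)|y|_{\D(S)}$ for all $y\in\D(S)$ and $t\geq0$.
\item For every $R>0$, closed-loop solutions with $|[x_0,z_0]|_\Z\leq R$ satisfy
\[
|[x(t),z(t)]|\leq c_R\,\rho(t)\,|[x_0,z_0]|_\Z,\qquad t\geq0.
\]
\item For some $R_0>0$, closed-loop solutions with $|[x_0,z_0]|_\Z\leq R_0$ satisfy $|[x(t),z(t)]|\leq c\rho(t)$ for $t\geq0$.
\end{enumerate}
\end{theo}

\begin{proof}
Assume (i), and write $|\xi|_1=|\xi|+|\A\xi|$. By \eqref{eq:graph},
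\[
S\eta=Sz+Cx+h(x)-r(x)-\dd\M(x)[Ax+f(x)]\qquad\text{on }\Z,
\]
so $|\xi(0)|_1\leq c_R|[x_0,z_0]|_\Z$. It therefore suffices to prove $|\xi(t)|\leq c_R\rho(t)|\xi(0)|_1$ when $|\xi(0)|_1\leq R$. The first three steps show that
\begin{equation}\label{eq:reg}
\sup_{t\geq0}|\xi(t)|_1\leq c_R|\xi(0)|_1.
\end{equation}

\emph{Step 1: regularity on finite intervals.} Let $\ell(t)=\limsup_{\sigma\downarrow0}|\xi(t+\sigma)-\xi(t)|/\sigma$. Duhamel's formula gives
\[
\xi(t+\sigma)-\xi(t)=e^{\sigma\A}\xi(t)-\xi(t)+\sigma F(\xi(t))+o(\sigma).
\]
In a Hilbert space, a vector belongs to the domain of a generator if and only if its difference quotients under the semigroup stay bounded. Thus $\ell(t)<\infty$ if and only if $\xi(t)\in\D(\A)$, and then $\ell(t)=|\A\xi(t)+F(\xi(t))|$. Gr\"onwall's lemma, applied to the bounded solutions $\xi(\cdot+\sigma)$ and $\xi$, gives $\ell(t)\leq c_Re^{c_Rt}\ell(0)$. Since $|F(\xi(t))|\leq c_R|\xi(0)|$, we obtain
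\begin{equation}\label{eq:growth}
|\xi(t)|_1\leq c_Re^{c_Rt}|\xi(0)|_1.
\end{equation}

\emph{Step 2: small solutions depend on their data in a Lipschitz way, uniformly in time.} Let $\xi,\xi'$ be solutions whose initial states have norm at most $2\eps$, with $\eps$ small. By \eqref{eq:energy}, the quantities $\|\xi\|_\infty$, $\|\xi'\|_\infty$, $\|p(\xi)\|_2$ and $\|p(\xi')\|_2$ are at most $c\eps$. On an interval $[0,\tau]$, put
\[
a=\|\Delta\eta\|_\infty+\|\Delta u\|_2,\qquad b=\|\Delta x\|_\infty+\|\Delta x\|_2.
\]
By \eqref{eq:N2}, $\|\Delta v\|_2+\|\Delta w\|_1\leq c\eps(a+b)$. As $\Delta u=K_0^*\Delta\eta-\Delta v$, Lemma~\ref{lem:lin} yields
\[
a\leq c|\Delta\eta(0)|+c\eps(a+b).
\]
By Assumption~\ref{as:quad}, $|\Delta(f(x)+g(x)u)|\leq c\eps|\Delta x|+c|\Delta u|$. Hence \eqref{eq:expA} and Young's convolution inequality give
\[
b\leq c|\Delta x(0)|+c\eps b+ca.
\]
The constants are independent of $\eps$ and $\tau$. We fix $\eps$ so small that these inequalities imply $a+b\leq c|\Delta\xi(0)|$. Applying this to time translates of a single solution, we conclude that
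\begin{equation}\label{eq:small}
|\xi(t_*)|\leq\eps\quad\Longrightarrow\quad\ell(t)\leq c\,\ell(t_*)\ \text{ for all }t\geq t_*.
\end{equation}

\emph{Step 3: solutions become small in a uniform time.} By (i) and \eqref{eq:growth}, we can choose recursively times $s_0=0$ and $s_{n+1}\geq s_n+1$, depending on $R$ but not on the solution, such that
\[
2|e^{(s_{n+1}-s_n)\Lambda}\eta(s_n)|^2\leq\eps^2/2\qquad\text{whenever }|\xi(0)|_1\leq R.
\]
For some $n<N$ we have $J(s_n)-J(s_{n+1})\leq c_R/N$. If $N$ is large enough in terms of $R$, then \eqref{eq:key} gives $|\xi(s_{n+1})|\leq\eps$. We use \eqref{eq:growth} up to $t_*=s_{n+1}\leq s_N$, and \eqref{eq:small} afterwards. This proves \eqref{eq:reg}.

\emph{Step 4: the rate.} Let $E=|\xi(0)|_1^2$. By \eqref{eq:tail}, \eqref{eq:key}, (i) and \eqref{eq:reg},
\[
J(s+\tau)\leq c_R\rho(\tau)^2E+c_R\big(J(s)-J(s+\tau)\big),\qquad s\geq0,\ \tau\geq1.
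\]
With $\vartheta=c_R/(1+c_R)<1$, this implies $J(s+\tau)\leq\vartheta J(s)+\rho(\tau)^2E$. Choose an integer $n\geq1$ with $\kappa^2\vartheta^n\leq1/2$. For $t\geq n$, apply the last inequality $n$ times with $\tau=t/n$, and note that $\rho(t/n)\leq\kappa^n\rho(2t)$. We find
\[
\frac{J(2t)}{\rho(2t)^2}\leq\frac12\,\frac{J(t)}{\rho(t)^2}+n\kappa^{2n}E.
\]
Since $J/\rho^2\leq c_RE$ on $[0,2n]$, induction over dyadic intervals gives $J\leq c_R\rho^2E$ everywhere. For $t\geq1$, \eqref{eq:key} with $s=\tau=t$ now yields $|\xi(2t)|^2\leq c_R\rho(2t)^2E$. The interval $[0,2]$ is covered by \eqref{eq:energy}. This proves (ii), and (iii) follows.

\emph{Step 5: (iii) implies (i).} Let $B=\{y\in\D(S):|y|+|\Lambda y|\leq\eps\}$, where $\eps$ is now so small that $|[0,y]|_\Z\leq R_0$ on $B$. This set is invariant under $e^{t\Lambda}$. By (iii) and \eqref{eq:tangent},
\[
|e^{t\Lambda}y|\leq c\rho(t)+c|y|^2,\qquad y\in B.
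\]
Put $m(t)=\sup_{y\in B}|e^{t\Lambda}y|$. Replacing $y$ by $\lambda y$, with $0<\lambda\leq1$, gives $m(t)\leq c\rho(t)/\lambda+c\lambda$. Hence $m(t)\to0$. Replacing $y$ by $e^{t\Lambda}y$ gives $m(2t)\leq c\rho(t)+cm(t)^2$. For large $t$ we thus have
\[
\frac{m(2t)}{\rho(2t)}\leq c\kappa+\frac12\,\frac{m(t)}{\rho(t)}.
\]
It follows that $m/\rho$ is bounded, which is (i).
\end{proof}

\section{The invariant graph and the non-resonance condition}\label{sec:syl}

The linear counterpart of \eqref{eq:graph} is the Sylvester equation
\begin{equation}\label{eq:syl}
\M_0Ax=S\M_0x+Cx,\qquad x\in\D(A),
\end{equation}
with unknown $\M_0\in\Lin(X,Y)$. Under Assumptions~\ref{as:graph} and~\ref{as:quad}, it is solved by $\dd\M(0)$: replace $x$ by $\eps x$ in \eqref{eq:graph}, divide by $\eps$ and let $\eps\to0$. If $S$ is skew-adjoint, $C\in\Lin(X,Y)$ and \eqref{eq:expA} holds, a solution is given by
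\begin{equation}\label{eq:M0}
\M_0x=-\int_0^\infty e^{-tS}Ce^{tA}x\,\dd t.
\end{equation}
For unbounded couplings, see \cite{MBA21,DLM26} and Section~\ref{sec:ex}.

Let $\Phi_t$ be the flow of \eqref{eq:x} with $u=0$. The formula in the next theorem is that of \cite[Theorem 4]{VBP23}. We show that it remains valid for unbounded $S$, and without the coercive Lyapunov operator for $A$ assumed there.

\begin{theo}[Existence of $\M$]\label{th:M}
Let Assumptions~\ref{as:gain} and~\ref{as:quad} hold. Suppose that $S$ is skew-adjoint, that $f$ and $h$ are $\mathcal C^1$ with locally Lipschitz differentials, and that $\M_0\in\Lin(X,Y)$ solves \eqref{eq:syl}. Put $r_0=h-\M_0f$. Then
\[
\M(x)=\M_0x+\F(x),\qquad\F(x)\triangleq-\int_0^\infty e^{-tS}r_0(\Phi_tx)\,\dd t,
\]
satisfies Assumption~\ref{as:graph}, and $\dd\M(0)=\M_0$.
\end{theo}

\begin{proof}
Let $|x|,|x'|\leq R$, and let $P_x(t,s)$ be the evolution family of $A+\dd f(\Phi_tx)$. By differentiable dependence on initial data, $\dd\Phi_t(x)=P_x(t,0)$. Since $\dd f(0)=0$, Assumption~\ref{as:gain} gives $\int_0^\infty\|\dd f(\Phi_tx)\|^2\,\dd t\leq c_R$. By \eqref{eq:expA} and Gr\"onwall's lemma,
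\[
\|P_x(t,s)\|\leq m_A\exp\big(-2\alpha(t-s)+c_R\sqrt{t-s}\big)\leq c_Re^{-\alpha(t-s)}.
\]
Hence $|\Phi_tx-\Phi_tx'|\leq c_Re^{-\alpha t}|x-x'|$. The identity
\[
\dd\Phi_t(x)-\dd\Phi_t(x')=\int_0^tP_x(t,s)\big[\dd f(\Phi_sx)-\dd f(\Phi_sx')\big]P_{x'}(s,0)\,\dd s,
\]
understood in the strong sense, gives the same Lipschitz bound for $\dd\Phi_t$. On the ball of radius $R$, the map $r_0\circ\Phi_t$, its differential and the Lipschitz constant of its differential are therefore bounded by $c_Re^{-\alpha t}$. It follows that $\F$ is $\mathcal C^1$ with locally Lipschitz differential, and that $\F(0)=0$ and $\dd\F(0)=0$.

The semigroup property gives
\[
\F(\Phi_tx)=e^{tS}\F(x)+\int_0^te^{(t-s)S}r_0(\Phi_sx)\,\dd s.
\]
For $x\in\D(A)$, differentiation at $t=0$ in $Y_{-1}$ yields $\dd\F(x)[Ax+f(x)]=S\F(x)+r_0(x)$. Adding \eqref{eq:syl}, we obtain \eqref{eq:graph} with $r=0$.
\end{proof}

Often the condition of Theorem~\ref{th:GAS} can be read off the original data. Define $G(i\omega)\triangleq C(i\omega-A)^{-1}g(0)$. Since $S$ generates contractions, $Sy=i\omega y$ with $\omega\in\R$ is equivalent to $S^*y=-i\omega y$. Such eigenvectors can thus be paired with elements of $Y_{-1}$.

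\begin{coro}[Non-resonance is necessary and sufficient]\label{co:nr}
Let Assumptions~\ref{as:gain}, \ref{as:graph} and~\ref{as:quad} hold, and suppose that $\sigma(S)\cap i\R$ is countable. The closed loop is globally asymptotically stable if and only if, whenever $Sy=i\omega y$ with $\omega\in\R$ and $y\neq0$, there is $u$ such that $\langle G(i\omega)u,y\rangle\neq0$.
\end{coro}

\begin{proof}
Pair \eqref{eq:syl} with such an eigenvector $y$, taking $\M_0=\dd\M(0)$ and $x=(i\omega-A)^{-1}g(0)u$. This gives $\langle K_0u,y\rangle=-\langle G(i\omega)u,y\rangle$. The condition therefore says that $K_0^*y\neq0$ for all these eigenvectors. If it fails, $\Lambda$ has an imaginary eigenvalue and $e^{t\Lambda}$ is not strongly stable.

Suppose that it holds. Any $i\omega\in\sigma(\Lambda)$ lies on the boundary of the spectrum, so $(\Lambda-i\omega)y_n\to0$ for some unit vectors $y_n$. Dissipativity of $S$ forces $K_0^*y_n\to0$, whence $i\omega\in\sigma(S)$. Similarly, $\Lambda^*y=-i\omega y$ forces $K_0^*y=0$ and $S^*y=-i\omega y$, whence $y=0$. Thus $\sigma(\Lambda)\cap i\R$ is countable and $\Lambda^*$ has no imaginary eigenvalue. A bounded semigroup with these two properties is strongly stable \cite{AB88,LV88}. In both cases we conclude by Theorem~\ref{th:GAS}.
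\end{proof}

For a pure integrator ($S=0$) we have $K_0=CA^{-1}g(0)$. The closed loop is then globally asymptotically stable exactly when this operator has dense range, and locally exponentially stable exactly when it is onto.

\section{Global stabilization from the linear Sylvester equation}\label{sec:sat}

We now drop Assumptions~\ref{as:gain} and~\ref{as:graph} and work under the following hypothesis, which is implied by Assumptions~\ref{as:gain} and~\ref{as:quad}.

\begin{as}[Internal stability]\label{as:int}
Estimate \eqref{eq:expA} holds. The solutions of \eqref{eq:x} with $u=0$ that start in any given bounded set are global, uniformly bounded, and converge to $0$ uniformly.
\end{as}

Let $\sat_\delta(y)=y/\max\{1,|y|/\delta\}$ and $\chi(s)=\min\{1,\max\{0,2-s\}\}$. Given a solution $\M_0$ of \eqref{eq:syl}, put $K_0=\M_0g(0)$ and consider
\begin{equation}\label{eq:sat}
u=\chi(|x|/\delta)\,K_0^*\sat_\delta(z-\M_0x).
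\end{equation}
This feedback is Lipschitz, linear near the origin and bounded by $\|K_0\|\delta$. It depends on the nonlinear terms only through the choice of $\delta$. The use of a small saturation to dominate higher-order terms comes from the finite-dimensional theory \cite{Teel96,MP96}.

\begin{theo}[Saturated linear forwarding]\label{th:sat}
Let Assumptions~\ref{as:quad} and~\ref{as:int} hold, and let $\M_0\in\Lin(X,Y)$ solve \eqref{eq:syl}. For every sufficiently small $\delta>0$, the conclusions of Theorems~\ref{th:wp}--\ref{th:rate} hold for the closed loop \eqref{eq:cascade}, \eqref{eq:sat}, with $\M=\M_0$.
\end{theo}

\begin{proof}
The map $\M=\M_0$ satisfies \eqref{eq:graph} with $r=h-\M_0f$. On bounded sets, $|r(x)|\leq c_R|x|^2$. This preserves the bound $\|w\|_1\leq c\eps^2$ in the proof of (iv)$\Rightarrow$(i) in Theorem~\ref{th:exp}. It remains to verify \eqref{eq:energy}, \eqref{eq:N1} and \eqref{eq:N2}. The constants $c_R$ may depend on $\delta$.

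We have $u=\lambda(\xi)K_0^*\eta$, where $0\leq\lambda\leq1$ and $\lambda(\xi)=1$ for $|\xi|\leq\delta$. Thus $v=(1-\lambda)K_0^*\eta$ vanishes near the origin and satisfies $|v|\leq\delta^{-1}|\xi|p(\xi)$. The bounds on $w$ in \eqref{eq:N1} and \eqref{eq:N2} follow from $|u|\leq p(\xi)$, the local Lipschitz continuity of $K$, and Assumption~\ref{as:quad}.

To prove \eqref{eq:energy}, suppose first that $|x(0)|\leq2\delta$. Fix $b>0$ such that $|f(x)|\leq(\alpha/m_A)|x|$ for $|x|\leq b$. As long as $|x|\leq b$, Gr\"onwall's lemma gives
\[
|x(t)|\leq ce^{-\alpha t}|x(0)|+c\int_0^te^{-\alpha(t-s)}|u(s)|\,\dd s\leq c\delta,
\]
with constants independent of $\delta$. For small $\delta$, the bound $|x|\leq b$ therefore persists on the whole interval of existence. Put
\[
I(t)=\int_0^t\chi(|x|/\delta)\,|K_0^*\sat_\delta(\eta)|^2\,\dd s\geq\int_0^t|u|^2\,\dd s.
\]
Young's inequality and the bound $|w|\leq c(|x|^2+|u|^2)$ give a constant $c_1$, independent of $\delta$, such that
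\begin{equation}\label{eq:c1}
\int_0^t\big(|x|^2+|w|\big)\,\dd s\leq c_1\big(|x(0)|^2+I(t)\big).
\end{equation}
The function $\Psi(y)=\int_0^{|y|}\min\{s,\delta\}\,\dd s$ has gradient $\sat_\delta(y)$, and $|y|\min\{|y|,\delta\}\leq2\Psi(y)\leq|y|^2$. Since $\dot\eta=S\eta-K_0u+w$, inequalities \eqref{eq:diss} and \eqref{eq:c1} yield
\[
\Psi(\eta(t))+I(t)\leq\tfrac12|\eta(0)|^2+\delta c_1\big(|x(0)|^2+I(t)\big).
\]
If $\delta c_1\leq1/2$, we deduce that $2\Psi(\eta(t))+I(t)\leq|\xi(0)|^2$. Hence the solution is global, and $\|\xi\|_\infty+\|x\|_2\leq c_R|\xi(0)|$. Moreover $1-\chi(s)\leq s^2$, so
\[
\int_0^t|K_0^*\sat_\delta(\eta)|^2\,\dd s\leq I(t)+\|K_0\|^2\int_0^t|x|^2\,\dd s\leq c_R|\xi(0)|^2.
\]
As $|K_0^*\eta|=\max\{1,|\eta|/\delta\}|K_0^*\sat_\delta(\eta)|$ and $\eta$ is bounded, \eqref{eq:energy} follows.

If $|x(0)|>2\delta$, then $u=0$ until the first time $t_*$ at which $|x|=2\delta$. By Assumption~\ref{as:int} and \eqref{eq:eta}, both $t_*$ and $\sup_{t\leq t_*}|\xi(t)|$ are at most $c_R$. Since $|\xi(0)|>2\delta$, the latter is also at most $c_R|\xi(0)|$. The first case applies from time $t_*$ on.
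\end{proof}

Unlike Assumption~\ref{as:gain}, Assumption~\ref{as:int} involves no input, and this makes the construction easy to iterate. Consider \eqref{eq:x} followed by the chain
\begin{equation}\label{eq:chain}
\dot z_j=S_jz_j+C_j\zeta_{j-1}+h_j(\zeta_{j-1}),\qquad\zeta_j\triangleq[x,z_1,\dots,z_j],\qquad1\leq j\leq n.
\end{equation}
Here $\zeta_0=x$, each $S_j$ is skew-adjoint on a Hilbert space, each $C_j$ is bounded, and each $h_j$ is locally Lipschitz with $h_j(0)=0$. The \emph{linear part} is obtained by deleting $f$ and the $h_j$ and replacing $g$ by $g(0)$.

\begin{coro}[Feedforward chains]
Let Assumption~\ref{as:int} hold, and let $f$ and the $h_j$ satisfy the bound of Assumption~\ref{as:quad}. Suppose that the linear part of \eqref{eq:x}, \eqref{eq:chain} is exponentially stabilizable by a bounded linear feedback. Then, for every $\eps>0$, some locally Lipschitz feedback with $|u|\leq\eps$ makes the chain exponentially stable on bounded sets, in the sense of Theorem~\ref{th:exp}(ii).
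\end{coro}

\begin{proof}
Start from $k_0=0$. Suppose that $k_{j-1}(\zeta_{j-1})$ is locally Lipschitz, linear near $0$ and bounded by $(j-1)\eps/n$. Set $u=k_{j-1}+u'$, and suppose that the $\zeta_{j-1}$-system, with its linear terms collected in the generator, satisfies Assumption~\ref{as:int}. The $\zeta_j$-system is then a cascade \eqref{eq:cascade} with input $u'$. It satisfies Assumption~\ref{as:quad}, and \eqref{eq:M0} solves its Sylvester equation.

The linear part of this cascade satisfies Assumptions~\ref{as:gain} and~\ref{as:graph} with the same $\Lambda$. It also satisfies Theorem~\ref{th:exp}(iv), as one sees by keeping the $\zeta_j$-component of the stabilized trajectories of the full linear part. Hence $e^{t\Lambda}$ is exponentially stable. Theorem~\ref{th:sat} provides a feedback $u'$, bounded by $\eps/n$, for which Theorem~\ref{th:exp}(ii) holds. In the $\xi$-coordinates, the linear part of the resulting closed loop is block triangular with exponentially stable diagonal blocks. So $k_j=k_{j-1}+u'$ satisfies the induction hypothesis.
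\end{proof}

\section{Application to a thermally actuated string}\label{sec:ex}

A rod with a cubic heat loss is heated uniformly, and its temperature at one end determines the force applied to an undamped string. With space variable $s\in(0,1)$, the model is
\begin{subequations}\label{eq:ex}
\begin{align}
\theta_t&=\theta_{ss}-\theta^3+u(t),&\theta_s(0,t)&=0,&\theta_s(1,t)&=-\theta(1,t),\\
q_{tt}&=q_{ss},&q(0,t)&=0,&q_s(1,t)&=\theta(1,t).
\end{align}
\end{subequations}

Let $U=\R$ and $X=H^1(0,1)$, with $|\theta|^2=\int_0^1\theta_s^2\,\dd s+\theta(1)^2$. The operator $A=\partial_s^2$, defined on the functions in $H^3(0,1)$ that satisfy the boundary conditions, is self-adjoint on $X$ with spectrum in $(-\infty,0)$. The map $f(\theta)=-\theta^3$ is a continuous cubic polynomial on the algebra $X$, and
\[
\langle f(\theta),\theta\rangle=-3\int_0^1\theta^2\theta_s^2\,\dd s-\theta(1)^4\leq0.
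\]
As $g$ is constant, $\frac{\dd}{\dd t}|\theta|^2\leq-c^{-1}|\theta|^2+c|u|^2$. Thus Assumptions~\ref{as:gain} and~\ref{as:quad} hold, with $h=0$.

Let $Y=\{q\in H^1(0,1):q(0)=0\}\times L^2(0,1)$ with the energy norm. The wave generator $S$ is skew-adjoint and has the orthonormal basis of eigenvectors
\[
e_n=\Big[\frac{\sin\omega_ns}{i\omega_n},\ \sin\omega_ns\Big],\qquad Se_n=i\omega_ne_n,\qquad\omega_n=\big(n+\tfrac12\big)\pi,\quad n\in\mathbb Z.
\]
The boundary coupling is given by $\langle C\theta,e_n\rangle=(-1)^n\theta(1)$. Define
\[
\M_0\theta=-\sum_{n\in\mathbb Z}(-1)^n\big[(i\omega_n-A)^{-1}\theta\big](1)\,e_n.
\]
The coefficients are bounded by $|\theta|/|\omega_n|$, and the terms with indices $n$ and $-n-1$ are complex conjugates. Hence $\M_0\in\Lin(X,Y)$. Pairing with each $e_n$ shows that $\M_0$ solves \eqref{eq:syl}. By Theorems~\ref{th:M} and~\ref{th:sat}, both feedbacks \eqref{eq:fb} and \eqref{eq:sat} are available, and they have the same $\Lambda$. Solving the resolvent equation with a constant right-hand side, we find
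\[
|K_0^*e_n|=\big|i\omega_n+\sqrt{i\omega_n}\coth\sqrt{i\omega_n}\big|^{-1}.
\]
These numbers are nonzero and asymptotic to $|\omega_n|^{-1}$, so $c^{-1}\leq|\omega_n||K_0^*e_n|\leq c$. In particular, $e^{t\Lambda}$ is strongly stable by the proof of Corollary~\ref{co:nr}.

The linear decay rate follows from a standard argument; see \cite{CPSST} for a general theory. Let $\omega\in\R$ and $(i\omega-\Lambda)y=\varphi$, so that $|K_0^*y|^2\leq|\varphi||y|$. Choose $\omega_n$ closest to $\omega$, and write $y=\beta e_n+y'$ with $y'\perp e_n$. The spacing of the eigenvalues gives
\[
|y'|\leq\tfrac2\pi|(i\omega-S)y|\leq c(|\varphi|+|K_0^*y|),\qquad|\beta||K_0^*e_n|\leq|K_0^*y|+c|y'|.
\]
Therefore $|y|\leq c(1+|\omega|)(|\varphi|+|\varphi|^{1/2}|y|^{1/2})$, which implies $|y|\leq c(1+\omega^2)|\varphi|$. It follows that $\sigma(\Lambda)\cap i\R=\emptyset$ and $\|(i\omega-\Lambda)^{-1}\|=O(\omega^2)$. For a bounded semigroup on a Hilbert space, this bound implies $\|e^{t\Lambda}\Lambda^{-1}\|=O(t^{-1/2})$ \cite[Theorem 2.4]{BT10}.

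Conversely, Lemma~\ref{lem:lin} gives $|e^{t\Lambda}e_n-e^{i\omega_nt}e_n|\leq\sqrt t\,|K_0^*e_n|$. For $t\geq1$, we can choose $n$ with $|\omega_n|\leq c\sqrt t$ such that the right-hand side is at most $1/2$. Hence $\|e^{t\Lambda}\Lambda^{-1}\|\geq c^{-1}t^{-1/2}$.

We conclude that \eqref{eq:ex} is globally asymptotically stable in $X\times Y$ under \eqref{eq:fb}, and under \eqref{eq:sat} with $\delta$ small. For initial states of $\Z$-norm at most $R$,
\[
|\theta(t)|+|[q(t),q_t(t)]|\leq\frac{c_R}{\sqrt{1+t}}.
\]
By Theorem~\ref{th:rate}, any rate $\rho$ valid for these closed loops on a ball around the origin of $\Z$ satisfies $\rho(t)\geq c^{-1}t^{-1/2}$ for $t\geq1$. By Theorem~\ref{th:exp}, no choice of controls achieves exponential decay in the sense of item (iv).

\section{Concluding remarks}

Under Assumptions~\ref{as:gain}--\ref{as:quad}, the operator $S-K_0K_0^*$ determines whether the forwarding closed loop is asymptotically, polynomially or exponentially stable, for data of any size. The nonlinear correction in $\M$ is not needed for any of these properties, although it may affect the constants $c_R$.

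Our input operator is bounded, so boundary control of the first subsystem, as in the linear results of \cite{DLM26}, is not covered. Theorem~\ref{th:rate} also leaves out rates that are faster than every power but slower than exponential.

\appendix

\section{H\"older continuity of $g$ is not enough}\label{sec:holder}

Fix $\gamma\in(0,1)$. We construct a cascade that meets all hypotheses of Theorem~\ref{th:GAS}, except that $g$ is only $\gamma$-H\"older, and for which (i) holds but (iii) fails.

Let $Y=U=L^2(\R)$, $S=-\partial_s$, $X=Y\times Y$, $A=\operatorname{diag}(S-1,S-1)$, $f=0$ and $h=0$. With $a(s)=(1+|s|)^{-1/2}$, define
\[
Cx=-x_1,\qquad g(x)u=[k(x)u,u],\qquad k(x)=\max\{0,a-|x_2|^\gamma\}\in L^\infty(\R),
\]
where $|x_2|$ is the $L^2$-norm. The map $g$ is bounded and $\gamma$-H\"older, and it is Lipschitz where $|x_2|$ is bounded below. Assumptions~\ref{as:gain} and~\ref{as:graph} hold with $\M(x)=x_1$. The semigroup generated by $\Lambda=S-a^2$ is strongly stable, because $\int_0^\infty a^2\,\dd s=\infty$.

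Let $\eps>0$, $n\geq1/\gamma$ and $b(t)=a(n+t)$. Start from
\[
x_1=0,\qquad x_2=b(0)^{1/\gamma}\mathbf 1_{[n,n+1]},\qquad\eta=\eps\mathbf 1_{[n,n+1]}.
\]
In the frame that moves with the support $[n+t,n+t+1]$, the closed loop reads
\[
\partial_t\eta=-k^2\eta,\qquad\partial_tx_2=-x_2+k\eta,\qquad0\leq k\leq\max\{0,b(t)-|x_2|^\gamma\}.
\]
Thus $0\leq\eta\leq\eps$ and $x_2(t)\geq e^{-t}x_2(0)$, so the solution is unique and global. Whenever $|x_2|>b^{1/\gamma}$ we have $k=0$, and then $|x_2|$ decays like $e^{-t}$, which is faster than $b^{1/\gamma}$. Hence $|x_2|\leq b^{1/\gamma}$ at all times.

The function $m=\int x_2\,\dd s$ therefore satisfies $0\leq m\leq b^{1/\gamma}$ and $\dot m+m=\int k\eta\,\dd s$. Using $k\leq b$, $|\dot b|\leq b$ and an integration by parts, we get
\[
\eps-\int\eta(\tau)\,\dd s\leq\int_0^\tau b\,(\dot m+m)\,\dd t\leq b(0)^{1+1/\gamma}+2\int_0^\infty b^{1+1/\gamma}\,\dd t.
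\]
Since $1+1/\gamma>2$, the right-hand side tends to $0$ as $n\to\infty$. For large $n$, the initial state has norm at most $2\eps$, whereas $|\eta(\tau)|\geq\eps/2$ for all $\tau$. The origin is thus not locally attractive.

\begin{thebibliography}{99}

\bibitem{ACM} R.~Al Jamal, A.~Chow, and K.~Morris. Linearized stability analysis of nonlinear partial differential equations. arXiv:1509.05792, 2015.

\bibitem{AB88} W.~Arendt and C.~J.~K. Batty. Tauberian theorems and stability of one-parameter semigroups. \emph{Trans. Amer. Math. Soc.}, 306:837--852, 1988.

\bibitem{ABHN} W.~Arendt, C.~J.~K. Batty, M.~Hieber, and F.~Neubrander. \emph{Vector-valued Laplace Transforms and Cauchy Problems}. Birkh\"auser, 2001.

\bibitem{BT10} A.~Borichev and Y.~Tomilov. Optimal polynomial decay of functions and operator semigroups. \emph{Math. Ann.}, 347:455--478, 2010.

\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn, and Y.~Tomilov. Nonuniform stability of damped contraction semigroups. \emph{Anal. PDE}, 16:1089--1132, 2023.

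\bibitem{CZ16} R.~Curtain and H.~Zwart. Stabilization of collocated systems by nonlinear boundary control. \emph{Systems Control Lett.}, 96:11--14, 2016.

\bibitem{DLM26} L.~Davron, P.~Lissy, and S.~Marx. Control and stabilization of cascade coupled systems: application to a 1-d heat and wave coupled system. arXiv:2603.09829, 2026.

\bibitem{Har89} A.~Haraux. Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps. \emph{Portugal. Math.}, 46:245--258, 1989.

\bibitem{JSK96} M.~Jankovi\'c, R.~Sepulchre, and P.~V. Kokotovi\'c. Constructive Lyapunov stabilization of nonlinear cascade systems. \emph{IEEE Trans. Automat. Control}, 41:1723--1735, 1996.

\bibitem{JL19} R.~Joly and C.~Laurent. Decay of semilinear damped wave equations: cases without geometric control condition. arXiv:1901.06169, 2019.

\bibitem{Liu97} K.~Liu. Locally distributed control and damping for the conservative systems. \emph{SIAM J. Control Optim.}, 35:1574--1590, 1997.

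\bibitem{LV88} Yu.~I. Lyubich and Q.~P. V\~u. Asymptotic stability of linear differential equations in Banach spaces. \emph{Studia Math.}, 88:37--42, 1988.

\bibitem{MAA21} S.~Marx, D.~Astolfi, and V.~Andrieu. Forwarding-Lyapunov design for the stabilization of coupled ODEs and exponentially stable PDEs. arXiv:2111.05028, 2021.

\bibitem{MBA21} S.~Marx, L.~Brivadis, and D.~Astolfi. Forwarding techniques for the global stabilization of dissipative infinite-dimensional systems coupled with an ODE. \emph{Math. Control Signals Systems}, 33:755--774, 2021.

\bibitem{MP96} F.~Mazenc and L.~Praly. Adding integrations, saturated controls, and stabilization for feedforward systems. \emph{IEEE Trans. Automat. Control}, 41:1559--1578, 1996.

\bibitem{Nat21} V.~Natarajan. Compensating PDE actuator and sensor dynamics using Sylvester equation. \emph{Automatica}, 123:109362, 2021.

\bibitem{OC98} J.~C. Oostveen and R.~F. Curtain. Riccati equations for strongly stabilizable bounded linear systems. \emph{Automatica}, 34:953--967, 1998.

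\bibitem{Pazy} A.~Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem{Teel96} A.~R. Teel. A nonlinear small gain theorem for the analysis of control systems with saturation. \emph{IEEE Trans. Automat. Control}, 41:1256--1270, 1996.

\bibitem{VB23} N.~Vanspranghe and L.~Brivadis. Output regulation of infinite-dimensional nonlinear systems: a forwarding approach for contraction semigroups. \emph{SIAM J. Control Optim.}, 61:2571--2594, 2023.

\bibitem{VBP23} N.~Vanspranghe, L.~Brivadis, and L.~Paunonen. On forwarding techniques for stabilization and set-point output regulation of semilinear infinite-dimensional systems. arXiv:2310.05486, 2023.

\end{thebibliography}

\end{document}
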